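# Sharp Worst-Case Coverage of Intervals for the Best of Several Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the treatment with the smallest estimated loss is chosen, the choice affects the interval reported for that loss. For two treatments with jointly normal estimates, Klausch et al. (2018) proved that the unadjusted interval keeps at least its nominal coverage if the losses are equal, if the variances are equal, or if the better treatment is estimated less precisely. We give a sharp version of this result for $K$ treatments. The nominal level is replaced by the Gaussian measure of a regular simplex, and for $K\ge3$ a single configuration attains the bound. For equal losses the covariance matrix is arbitrary. In the other two cases we need a condition on triples of correlations, which is void for $K=2$. For proportions observed on a common sample the required condition holds automatically in the limit. We therefore obtain the exact asymptotic worst-case coverage for the best of $K$ proportions under arbitrary dependence.

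## 1 Introduction

A treatment recommendation usually comes with an interval for the loss or outcome to be expected under it. If the same data are used to choose the treatment and to compute the interval, the interval tends to be optimistic. Clinical decisions often involve more than two options, and the estimates for these options are dependent because they share patients, controls or model parameters. It is then useful to know how low the coverage can be.

Klausch et al. (2018) studied this question for credible intervals under a Bayes optimal choice between two treatments. Their Theorem 2 concerns intervals of level $1-\alpha$ with bivariate normal centres. The selected interval has coverage exactly $1-\alpha$ if the expected losses or the variances agree. Coverage is higher if the better treatment has the larger variance, and it lies between $1-\frac32\alpha$ and $1-\alpha$ in the remaining case. Benjamini et al. (2019) also found that no adjustment is needed for the larger of two exchangeable symmetric estimators.

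For $K$ independent normal estimates with a common variance, Fuentes et al. (2018) minimized the coverage over the means. Other methods adapt the interval to the observed gaps between the estimates (Andrews et al., 2024; Zrnic and Fithian, 2024; Shi and Barber, 2026). When the correlations are unknown, the available tools are the bound $(1-\alpha)^K$ of Šidák (1967) and union bounds with an error of about $K\alpha/2$. Both enter the procedure of Shi and Barber (2026, Section 4). The one-sided problem was settled by Mulgund (2026), who proved that the regular simplex gives the stochastically largest maximum of $K$ standard normal variables. Jin et al. (2026) gave a second proof and described the resulting one-sided cutoffs. These results do not determine two-sided coverage, because the selected interval can also miss on the pessimistic side.

We add to this literature in two ways. First, we show that in the $K$-treatment versions of the favourable cases of Klausch et al., the pessimistic side costs nothing in the worst case: the sharp two-sided bound equals the sharp one-sided bound. The proof takes Mulgund's theorem as an input and strengthens it. The main new step shows that, on a convex cone, the two tails of a normal variable have no more mass than one tail of another. Second, we determine the exact asymptotic worst-case coverage for dichotomous outcomes, with no assumption on their dependence.

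Section 2 sets up the problem and Section 3 states the coverage bounds. Section 4 applies them to the comparison of treatment regimes, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Theoretical framework

### 2.1 Decision and coverage

There are $K\ge2$ treatments with expected losses $\mu=(\mu_1,\dots,\mu_K)$. Their estimates $X_1,\dots,X_K$ are jointly normal with means $\mu_a$, standard deviations $\sigma_a>0$ and correlations $\rho_{ab}<1$ for $a\ne b$. The covariance matrix may be singular. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $0<\alpha<1$ put $\xi=\Phi^{-1}(1-\alpha/2)$ and
$$I(a)=[X_a-\xi\sigma_a,\;X_a+\xi\sigma_a].$$
This is the form that credible intervals take under the assumptions of Klausch et al. (2018, Theorem 2), namely normal centres, constant widths and error $\alpha/2$ in each tail.

The decision $a^*=\arg\min_aX_a$ is almost surely unique. In terms of the standardized errors $Z_a=(\mu_a-X_a)/\sigma_a$, the coverage of the selected interval is
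$$C=P\big(\mu_{a^*}\in I(a^*)\big)=P\big(|Z_{a^*}|\le\xi\big).$$

### 2.2 The simplex configuration

We speak of the *simplex configuration* if all losses are equal, all variances are equal, and $\rho_{ab}=-1/(K-1)$ for $a\ne b$. The errors then sum to zero, so their maximum $M_K$ is nonnegative. Write
$$D_K(t)=P(M_K\le t).$$
The coverage in the simplex configuration is $D_K(\xi)$. Geometrically, $D_K(t)$ is the standard Gaussian measure of a centred regular simplex in $\mathbb R^{K-1}$ with inradius $t$. For $t>0$ it can be computed from the classical recursion (see Mulgund, 2026, Lemma 2.3)
$$D_2(t)=2\Phi(t)-1,\qquad D_K(t)=K\int_0^t\varphi(s)\,D_{K-1}\Big(s\sqrt{K/(K-2)}\Big)\,ds .$$
In particular $D_2(\xi)=1-\alpha$. The union bound gives $D_K(\xi)\ge1-K\alpha/2$.

We rely on the following result.

**Simplex theorem** (Mulgund, 2026, Theorem 1.1). *Let $K\ge2$ and $t>0$. If $Z_1,\dots,Z_K$ are jointly normal with mean zero, variance one and any correlation matrix, then*
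$$P\big(\max_aZ_a\le t\big)\ge D_K(t).\tag{1}$$
*Equality holds if and only if all correlations between distinct coordinates equal $-1/(K-1)$.*

## 3 Frequentist coverage with several treatments

### 3.1 The sharp bound

**Theorem 1.** *Suppose that one of the following holds.*

*(i) The losses $\mu_a$ are equal. The variances and correlations are arbitrary.*

*(ii) The variances are equal, and for all distinct $a,b,c$,*
$$\operatorname{Var}(X_a-X_b)\le\operatorname{Var}(X_a-X_c)+\operatorname{Var}(X_c-X_b).\tag{2}$$
*The losses are arbitrary.*

*(iii) $(\mu_a-\mu_b)(\sigma_a-\sigma_b)\le0$ for all $a,b$, and $\rho_{ac}\le\rho_{ab}\rho_{bc}$ for all distinct $a,b,c$.*

*Then, at every level $\alpha$,*
$$C\ge D_K(\xi).\tag{3}$$
*For $K\ge3$, equality holds if and only if the configuration is the simplex configuration.*

*Inequality (3) also holds, for arbitrary variances and correlations, for the coverage averaged over any normal distribution of $\mu$ with $E\mu_1=\dots=E\mu_K$.*

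The proof is in Appendix A. For $K=2$ the conditions on triples are void, and (3) reads $C\ge1-\alpha$. The coverages for the selected and the rejected treatment add up to $2(1-\alpha)$. Applying (i) or (ii) to both $X$ and $-X$ therefore gives $C=1-\alpha$, which is case (i) of Klausch et al. Our case (iii) gives the lower bound in their case (ii), in non-strict form.

With equal variances, (2) is equivalent to
$$\rho_{ac}+\rho_{bc}\le1+\rho_{ab}.\tag{4}$$
It holds if the correlations are all equal, all nonpositive, or all in $[0,\frac12]$. It also holds if $\rho_{ab}=\lambda_a\lambda_b$ with $|\lambda_a|\le1$, as for comparisons with a shared control. The correlation condition in (iii) holds whenever all correlations are nonpositive, and so includes independent estimates.

Case (i) with equal variances says that $P(|\max_aZ_a|\le t)\ge D_K(t)$. Equivalently,
$$P\big(\max_aZ_a\le t\big)\ge D_K(t)+P\big(\max_aZ_a<-t\big),\qquad t>0,\tag{5}$$
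which strengthens (1).

At $\alpha=0.05$ and $K=3$, bound (3) is $0.925$, against $0.857$ from Šidák's inequality. For small $K\alpha$ the bound is close to $1-K\alpha/2$. Unlike that expression, it stays positive and is attained for every $K$ and $\alpha$.

Some hypothesis is needed in Theorem 1. Take independent estimates with $\sigma_a=1$ and $\mu_a=\mu_1+\xi$ for $a\ge2$, and let $\sigma_1\to0$. In the limit the selected interval covers exactly when $|Z_1|\le\xi$ and $Z_a\le\xi$ for all $a\ge2$. The coverage thus tends to
$$(1-\alpha)(1-\alpha/2)^{K-1}=1-(K+1)\alpha/2+O(\alpha^2),$$
which is below $D_K(\xi)$ for small $\alpha$.

### 3.2 Equal variances and arbitrary correlations

Condition (2) can be dropped for three treatments, and for any number of treatments once $\alpha$ is small enough.

**Theorem 2.** *Suppose the variances are equal, with arbitrary losses and correlations. Then (3) holds at every level if $K\le3$. For $K\ge4$ it holds whenever $\xi^2\ge(K-2)\log\{K(K-1)\}$.*

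## 4 Treatment regimes with dichotomous outcomes

Suppose that $n$ patients give independent copies of a vector $U\in\{0,1\}^K$. Let $p_a=P(U_a=1)$, let $\hat p_a$ be the sample proportion, and let $a^*$ maximize $\hat p_a$, with ties broken in any way.

One example is the comparison of $K$ prespecified regimes $d_1,\dots,d_K$ in a trial that assigns $T$ treatments with equal probabilities. For a patient with covariates $\mathbf x$, treatment $W$ and dichotomous outcome $Y$, put $U_a=Y\,1\{W=d_a(\mathbf x)\}$. Then $Tp_a$ is the success probability under regime $d_a$. The $U_a$ are dependent in a way that reflects how the regimes overlap. Another example is the comparison of $K$ classifiers on one test set.

We consider intervals $I_n(a)$, computed from $\hat p_a$, with endpoints
$$\hat p_a\pm\xi\sqrt{\hat p_a(1-\hat p_a)/n}+o(n^{-1/2}),\tag{6}$$
uniformly for $\hat p_a$ in compact subsets of $(0,1)$. Wald intervals, Wilson intervals and equal-tailed credible intervals under a fixed beta prior are of this form.

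**Theorem 3.** *Let $0<\varepsilon\le1/K$, and let $\mathcal P$ be the set of all distributions on $\{0,1\}^K$ with $\varepsilon\le p_a\le1-\varepsilon$ for every $a$. Then*
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P}\ P\big(p_{a^*}\in I_n(a^*)\big)=D_K(\xi).$$

The reason is that only nearly tied proportions compete in large samples. These have nearly equal variances, and the variance of $U_a-U_b$ is then close to $P(U_a\ne U_b)$, which satisfies the triangle inequality.

It follows that the smallest multiplier in (6) with uniform asymptotic coverage $1-\alpha$ is $D_K^{-1}(1-\alpha)$. This is the cutoff that Jin et al. (2026, Section 4.2) give for one-sided tests, and it is at most $\Phi^{-1}(1-\alpha/K)$.

## 5 Discussion

We have determined the worst-case coverage of the selected interval for any number of treatments in the three settings of Theorem 1, and asymptotically for proportions from a common sample. The exact coverage found for two treatments is the identity $D_2(\xi)=1-\alpha$. Since Theorem 1 holds for every $\xi$, it also applies when the standard errors are multiplied by a common random factor $s>0$ independent of $X$, as in studentization. The bound then becomes $E\,D_K(\xi s)$.

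We have not been able to remove condition (2) at all levels when $K\ge4$. The range of $\alpha$ in Theorem 2 shrinks quickly with $K$, and we do not know whether (3) holds outside it. This gap does not affect Theorem 1(i) or Theorem 3. Our bounds also concern fixed multipliers, and procedures that use the observed gaps can be shorter when one treatment is clearly best.

## References

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139, 305–358.

Baernstein, A., and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Mathematical Journal*, 43, 245–268.

Benjamini, Y., Hechtlinger, Y., and Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

Fuentes, C., Casella, G., and Wells, M. T. (2018). Confidence intervals for the means of the selected populations. *Electronic Journal of Statistics*, 12, 58–79.

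Jin, J., Li, J., Tan, H., and Wang, J. (2026). A proof and some consequences of the spherical cap conjecture. arXiv:2612.06442.

Klausch, T., van de Ven, P. M., van de Brug, T., van de Wiel, M. A., and Berkhof, J. (2018). Estimating Bayesian optimal treatment regimes for dichotomous outcomes using observational data. arXiv:1809.06679.

Moreau, J.-J. (1962). Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences*, 255, 238–240.

Motzkin, T. S., and Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 393–404.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Shi, K., and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

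Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 463–501.

Zrnic, T., and Fithian, W. (2024). Locally simultaneous inference. *Annals of Statistics*, 52. arXiv:2212.09009.

## Appendix A: Proofs

Let $g$ be a standard normal vector in $\mathbb R^q$, with law $\gamma$, and write $Z_a=\langle u_a,g\rangle$ for unit vectors $u_a$. It is convenient to change signs. Put
$$m_a=-\mu_a,\qquad S_a=-X_a=m_a+\sigma_aZ_a,\qquad J=a^*=\arg\max_aS_a .$$
Unit vectors $e_1,\dots,e_K$ form a *regular simplex* if $\langle e_a,e_b\rangle=-1/(K-1)$ for $a\ne b$. They then sum to zero. The associated cones are
$$V_a=\{x:\langle e_a,x\rangle\ge\langle e_b,x\rangle\text{ for all }b\},$$
and each has measure $1/K$.

A small example shows the idea. Take two independent estimates with equal losses and equal variances. Treatment 1 is selected on the half-plane $Z_1\ge Z_2$, and there the two tails $|Z_1|>\xi$ have total mass $\alpha/2$. The single tail $(Z_1-Z_2)/\sqrt2>\xi$ lies in the same half-plane and has the same mass. We will trade two tails for one in this way on every convex cone, and obtain the following result.

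**Theorem 4.** *Let $N_1,\dots,N_K$ be closed convex cones, none equal to $\mathbb R^q$, which cover $\mathbb R^q$ and overlap only in null sets. For any unit vectors $u_1,\dots,u_K$,*
$$\sum_a\gamma\{x\in N_a:|\langle u_a,x\rangle|\le\xi\}\ge D_K(\xi).$$
*If $K\ge3$ and equality holds, there is a regular simplex $e_1,\dots,e_K$ with $N_a=V_a$ and $u_a=\pm e_a$ for every $a$.*

Unequal losses are reduced to equal ones by a second result.

**Theorem 5.** *Under condition (ii) or (iii) of Theorem 1,*
$$C\ge P\big(|\max_aZ_a|\le\xi\big).$$
*If $K\ge3$ and all correlations equal $-1/(K-1)$, the inequality is strict unless the losses are all equal and the variances are all equal.*

We first deduce Theorem 1 from these two theorems and then prove them.

### A.1 Proof of Theorem 1

We treat (i) and the averaged statement together. Let $\mu$ be normal, possibly degenerate, independent of $Z$, and with equal expectations. After subtracting a common constant, $(S,Z)$ is a centred normal vector. Hence we can choose $g$ so that $Z_a=\langle u_a,g\rangle$ and $S_a=\langle r_a,g\rangle$. The vectors $r_a$ are distinct, because $\rho_{ab}<1$ gives $\operatorname{Var}(S_a-S_b)>0$. The cones
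$$N_a=\{x:\langle r_a-r_b,x\rangle\ge0\text{ for all }b\}$$
therefore satisfy the assumptions of Theorem 4, and $J=a$ almost surely on $\{g\in N_a\}$. This proves (3) in these cases, and with it (5).

Suppose that equality holds in case (i) and $K\ge3$. Here $r_a=\sigma_au_a$, and Theorem 4 gives $N_a=V_a$ and $u_a=\pm e_a$. The wall $V_a\cap V_b$ contains a neighbourhood of $e_a+e_b$ in the hyperplane $(e_a-e_b)^\perp$, and it lies in $(r_a-r_b)^\perp$. Since $\langle r_a-r_b,\cdot\rangle\ge0$ on $V_a$, it follows that
$$\sigma_au_a-\sigma_bu_b=\lambda(e_a-e_b)\quad\text{for some }\lambda>0.$$
The vectors $e_a,e_b$ are linearly independent, so $u_a=e_a$, $u_b=e_b$ and $\sigma_a=\sigma_b$. This is the simplex configuration.

In cases (ii) and (iii), inequality (3) follows from Theorem 5 and (5). If equality holds and $K\ge3$, then it holds in (5), so all correlations equal $-1/(K-1)$ by the previous paragraph. The last assertion of Theorem 5 then gives equal losses and equal variances. Conversely, the simplex configuration has coverage $D_K(\xi)$. ∎

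### A.2 Proof of Theorem 4

For a closed convex cone $N$, define
$$N^*=\{w:\langle w,x\rangle\ge0\text{ for all }x\in N\},\qquad B_N(u)=\gamma\{x\in N:|\langle u,x\rangle|>\xi\},$$
and let $H(e)=\{x:\langle e,x\rangle>\xi\}$. Both $B_N(u)$ and $\gamma(N\cap H(u))$ are continuous in $u$, by dominated convergence. By the decomposition theorem of Moreau (1962), every vector $u$ can be written as
$$u=w-v,\qquad w\in N^*,\quad v\in N,\quad\langle w,v\rangle=0.\tag{7}$$
Here $v$ is the projection of $-u$ onto $N$.

The first lemma is a two-point rearrangement, in the manner of Baernstein and Taylor (1976).

**Lemma 1.** *For $w,v$ as in (7), $B_N(w-v)\le B_N(w+v)$. The inequality is strict if $N$ has interior points, $w\ne0$ and $-v\notin N$.*

*Proof.* We may assume $v\ne0$. The difference $B_N(w+v)-B_N(w-v)$ equals $\gamma(E')-\gamma(E)$, where
$$E=\{x\in N:|\langle w-v,x\rangle|>\xi\ge|\langle w+v,x\rangle|\},$$
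$$E'=\{x\in N:|\langle w+v,x\rangle|>\xi\ge|\langle w-v,x\rangle|\}.$$
The reflection $\tau x=x-2\langle v,x\rangle v/|v|^2$ preserves $\gamma$ and interchanges $\langle w-v,x\rangle$ and $\langle w+v,x\rangle$. On $E$ we have $\langle w,x\rangle\langle v,x\rangle<0$. As $w\in N^*$, this forces $\langle v,x\rangle<0$. Thus $\tau x$ is $x$ plus a positive multiple of $v$, and it belongs to $N$. Hence $\tau E\subseteq E'$, which proves the inequality.

Under the additional assumptions, choose an interior point $x$ of $N$ so close to $v$ that $\langle v,x\rangle>0$ and $\tau x\notin N$. This is possible because $\tau v=-v$. We also have $\langle w,x\rangle>0$, since $x$ is interior and $w\ne0$. After rescaling $x$ we may assume $|\langle w-v,x\rangle|<\xi<\langle w+v,x\rangle$. A neighbourhood of $x$ then lies in $E'\setminus\tau E$. ∎

Repeating this step turns two tails into one. The iteration is the reflection method that Motzkin and Schoenberg (1954) used to solve linear inequalities.

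**Lemma 2.** *Let $N\ne\mathbb R^q$ be a closed convex cone and $u$ a unit vector. There is a unit vector $e$ with $B_N(u)\le\gamma(N\cap H(e))$.*

*Proof.* Assume first that there are a unit vector $z$ and $\delta>0$ with $\langle z,x\rangle\ge\delta|x|$ on $N$. Start from $u^0=u$, write $u^k=w^k-v^k$ as in (7), and set
$$u^{k+1}=w^k+v^k=u^k+2v^k.$$
Each $u^k$ is a unit vector, and $B_N(u^k)$ is nondecreasing by Lemma 1. Moreover
$$2\delta\sum_{k<l}|v^k|\le\langle z,u^l-u^0\rangle\le2\quad\text{for all }l.$$
So $v^k\to0$, and $u^k$ converges to a unit vector $e$. Since $w^k=u^k+v^k\to e$, we have $e\in N^*$. Therefore $B_N(u)\le B_N(e)=\gamma(N\cap H(e))$.

In general, $N^*$ contains a unit vector $z$ because $N\ne\mathbb R^q$. The first part applies to the closed convex cones $N_\delta=\{x\in N:\langle z,x\rangle\ge\delta|x|\}$. It gives unit vectors $e^\delta$ with
$$B_{N_\delta}(u)\le\gamma(N\cap H(e^\delta)).$$
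As $\delta\downarrow0$, the cones $N_\delta$ increase to $N$ up to a subset of the null set $z^\perp$. Passing to a subsequence along which $e^\delta$ converges completes the proof. ∎

*The inequality in Theorem 4.* Let $e_a$ be the vector given by Lemma 2 for $N_a$ and $u_a$. Then
$$\sum_aB_{N_a}(u_a)\le\sum_a\gamma\big(N_a\cap H(e_a)\big)\le\gamma\Big(\bigcup_aH(e_a)\Big)\le1-D_K(\xi).\tag{8}$$
The second step uses that the cones overlap in null sets, and the third is (1). Since $\sum_a\gamma(N_a)=1$, this is the claimed inequality.

*The equality case.* Let $K\ge3$ and suppose that equality holds throughout (8). By the simplex theorem, $e_1,\dots,e_K$ form a regular simplex. We proceed in three steps.

**Step 1: $N_a=V_a$.** Suppose that an interior point $x$ of $N_a$ lies outside $V_a$. Then $\max_b\langle e_b,x\rangle$ exceeds $\langle e_a,x\rangle$, and it is positive because the $e_b$ sum to zero. After rescaling,
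$$\langle e_a,x\rangle<\xi<\max_b\langle e_b,x\rangle .$$
A neighbourhood of $x$ then makes the second inequality in (8) strict, a contradiction. So the interior of $N_a$ lies in $V_a$, and $\gamma(N_a)\le1/K$. These measures sum to one, so each equals $1/K$. As both sets are closed and convex, $N_a=V_a$.

**Step 2: reduction to $\pm u_a\in N^*$.** Fix $a$ and write $N=V_a$. Replace $e_a$ by any unit vector $e$ in the last two inequalities of (8). This gives
$$\gamma(N\cap H(e))\le\gamma(N\cap H(e_a))=B_N(u_a).\tag{9}$$
Equality in (9) requires the modified system to be a regular simplex, and hence $e=-\sum_{b\ne a}e_b=e_a$. By (9) and Lemma 2, both $u_a$ and $-u_a$ maximize $B_N$ over unit vectors. If one of them lies in $N^*$, it attains equality in (9) and so equals $e_a$. It remains to show that one of them does.

**Step 3: one of $\pm u_a$ lies in $N^*$.** Let $\Lambda$ be the subspace $N\cap(-N)$. Then $N+\Lambda=N$ and $N^*\subseteq\Lambda^\perp$. Write $u_a=y+\ell$ with $y\perp\Lambda$ and $\ell\in\Lambda$.

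Decompose $u_a=w-v$ as in (7). Since $u_a$ is a maximizer, the strict part of Lemma 1 shows that $w=0$ or $v\in\Lambda$. In the first case $-y\in N$, and in the second $y=w\in N^*$. The same argument for $-u_a$ shows that $y\in N$ or $-y\in N^*$. If both $y$ and $-y$ lie in $N$, then $y=0$. So in every case one of $\pm y$ lies in $N^*$. After a change of sign we may assume $y\in N^*$.

Suppose that $\ell\ne0$. Put $e=y/|y|$ if $y\ne0$, and $e=e_a$ otherwise, so that $e\in N^*$. The cone $N^*$ is generated by the vectors $e_a-e_b$, $b\ne a$, whose inner products with each other are positive. Hence $e$ is an interior point of $N$. The function
$$h(t)=P\big(g\in N\mid\langle e,g\rangle=t\big)$$
therefore vanishes for $t<0$, is nondecreasing, and tends to $1$ as $t\to\infty$.

Let $\zeta=\langle e,g\rangle$ and $\zeta'=\langle u_a,g\rangle=|y|\zeta+\langle\ell,g\rangle$, and put $\Delta=1\{|\zeta|>\xi\}-1\{|\zeta'|>\xi\}$. The variable $\langle\ell,g\rangle$ is independent of the pair $(\zeta,1\{g\in N\})$. Also $E\Delta=0$, and $\Delta$ is unchanged when $g$ is replaced by $-g$. Thus
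$$0\ge B_N(e)-B_N(u_a)=E[h(\zeta)\Delta]=\tfrac12E\big[\{h(|\zeta|)-h(\xi)\}\Delta\big].$$
The last integrand is nonnegative, and $(\zeta,\zeta')$ has a positive density on $\mathbb R^2$. So $h$ is constant on $(0,\infty)$, and the constant is $1$. This gives $\gamma(N)=1/2$, whereas $\gamma(N)=1/K$. Hence $\ell=0$ and $u_a=y\in N^*$. ∎

### A.3 Proof of Theorem 5

The proof uses the two maps $(z,z')\mapsto(-z',-z)$ and $(z,z')\mapsto(-z,-z')$ from the proof of Klausch et al. (2018). The conditions on triples control what these maps do to the other $K-2$ treatments.

Let $J'=\arg\max_aZ_a$, and discard the null set on which $J$ or $J'$ is not unique. Then
$$C-P\big(|\max_aZ_a|\le\xi\big)=\gamma(\mathcal G)-\gamma(\mathcal L),$$
where
$$\mathcal G=\{|Z_{J'}|>\xi\ge|Z_J|\},\qquad\mathcal L=\{|Z_J|>\xi\ge|Z_{J'}|\}.$$
On both events $J\ne J'$. We compare them separately for each value of the unordered pair $\{J,J'\}=\{i,j\}$. Under either hypothesis we can label the pair so that
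$$d=m_i-m_j\ge0,\qquad\sigma_i\ge\sigma_j.$$
If $\rho_{ij}=-1$, then $|Z_i|=|Z_j|$ and the pair contributes nothing. So let $|\rho_{ij}|<1$.

We will move $g$ within the plane spanned by $u_i,u_j$, keeping its orthogonal component fixed. If $(Z_i,Z_j)$ changes by $(\delta_i,\delta_j)$, then each other $Z_k$ changes by $\beta_i\delta_i+\beta_j\delta_j$, where
$$\beta_i=\frac{\rho_{ik}-\rho_{ij}\rho_{jk}}{1-\rho_{ij}^2},\qquad\beta_j=\frac{\rho_{jk}-\rho_{ij}\rho_{ik}}{1-\rho_{ij}^2},\qquad\beta_i+\beta_j=\frac{\rho_{ik}+\rho_{jk}}{1+\rho_{ij}}.$$
Under (ii) we have $\beta_i+\beta_j\le1$, by (4). Under (iii) we have $\beta_i,\beta_j\le0$.

On $\mathcal L$ we have $Z_J<Z_{J'}\le\xi$. We can therefore write $Z_J=-t$ and $Z_{J'}=-s$ with $t>\xi\ge|s|$. There are two cases, and in each we move $g$ to the point where $(Z_i,Z_j)=(s,t)$.

**Case 1: $J=i$ and $J'=j$.** Here $(Z_i,Z_j)=(-t,-s)$, and $S_i>S_j$ means
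$$\sigma_it-\sigma_js<d.\tag{10}$$
The move is the reflection in $(u_i+u_j)^\perp$. It raises both $Z_i$ and $Z_j$ by $s+t>0$, so it preserves $Z_j-Z_i$ and does not decrease $S_i-S_j$. Under (ii) the variances are equal and every other $Z_k$ rises by at most $s+t$. Under (iii) no other $Z_k$ rises. In both cases the new point still has $J=i$ and $J'=j$, so it belongs to $\mathcal G$.

**Case 2: $J=j$ and $J'=i$.** Here $(Z_i,Z_j)=(-s,-t)$, and $S_j>S_i$ means
$$\sigma_is-\sigma_jt>d.\tag{11}$$
This is impossible under (ii), because $s<t$. Under (iii) it implies $s>0$. The move is the half-turn of the plane. It raises $Z_i$ and $Z_j$, and so raises no other $Z_k$. At the new point $S_j$ still exceeds every $S_k$ with $k\ne i,j$, and
$$S_i-S_j=d+\sigma_is-\sigma_jt>0.$$
Thus $J=i$. Moreover $Z_j=t$ is the only error above $\xi$, so $J'=j$. The new point again belongs to $\mathcal G$.

Both moves are orthogonal maps, so they preserve $\gamma$. Their images are disjoint: $t>s$ gives $\sigma_it-\sigma_js>\sigma_is-\sigma_jt$, which makes (10) and (11) incompatible. Summing over pairs yields $\gamma(\mathcal L)\le\gamma(\mathcal G)$.

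For the last assertion, let $K\ge3$ and let all correlations equal $-1/(K-1)$. Then $Z_{J'}\ge0$, so $s\le0$ on $\mathcal L$, and all the images above satisfy $Z_J\le0$. Suppose the pairs $(m_a,\sigma_a)$ are not all equal. Since $m_a$ and $\sigma_a$ are ordered in the same way, the numbers $m_a+\sigma_a\xi$ are not all equal either. Let $i$ maximize and $j$ minimize them. Consider a point with $Z_i=Z_j=\xi$ and $Z_k=-2\xi/(K-2)$ for all other $k$. At this point $S_i$ is the strict maximum. The nearby points with $Z_i<\xi<Z_j$ form a nonempty open subset of $\mathcal G$ on which $Z_J>0$. Hence $\gamma(\mathcal G)>\gamma(\mathcal L)$. ∎

### A.4 Proof of Theorem 2

The case $K=2$ is contained in Theorem 1, so let $K\ge3$. We take $\sigma_a=1$.

For any pair $i,j$, the reflection in $(u_i+u_j)^\perp$ preserves the event $S_j>S_i$ and interchanges $|Z_i|$ and $|Z_j|$. If $u_i+u_j=0$, these absolute values are already equal. So the winner of the pair has absolute error above $t>0$ with probability $2P(Z_1>t)$, as in Klausch et al. (2018). Among three treatments, the one with the highest score wins two pairwise comparisons and the middle one wins one. Adding over the three pairs gives
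$$2P(|Z_{\rm top}|>t)+P(|Z_{\rm mid}|>t)=6P(Z_1>t).\tag{12}$$
Only orthogonal maps were used, so (12) also holds conditionally on $|g|$.

**Case 1: $K=3$.** Let $c$ be the projection of the origin onto the affine plane through $u_1,u_2,u_3$. Then $u_a=c+\lambda u_a'$, where $\lambda=(1-|c|^2)^{1/2}>0$ and the $u_a'$ are unit vectors in a two-dimensional subspace orthogonal to $c$. Let $g'$ be the component of $g$ in this subspace, and put $Z_a'=\langle u_a',g'\rangle$. The index $J$ maximizes $m_a/\lambda+Z_a'$. Applying (12) to $Z'$ gives
$$P\big(|Z_J'|>t\bigm||g'|\big)\le\min\big\{1,\;3P(Z_1'>t\mid|g'|)\big\}.$$
Three evenly spaced arcs of equal length on a circle are either disjoint or cover it. The expectation of the right-hand side is therefore $1-D_3(t)$. So $|Z_J'|$ is stochastically smaller than $M_3$.

Now $Z_J=\langle c,g\rangle+\lambda Z_J'$, and the two terms are independent. The probability $P(|\langle c,g\rangle+z|\le\xi)$ is a nonincreasing function of $|z|$. Taking $M_3$ independent of $\langle c,g\rangle$, we obtain
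$$C\ge P\big(|\langle c,g\rangle+\lambda M_3|\le\xi\big)\ge D_3(\xi).$$
The last step is (5), since $\langle c,g\rangle+\lambda M_3$ is the maximum of three jointly normal standard variables.

**Case 2: $K\ge4$.** By Theorem 1 we may assume that (4) fails, and then some correlation is positive. Put $p=\alpha/2$ and $\pi_{jk}=P(Z_j>\xi,Z_k>\xi)$. Bivariate normal orthant probabilities increase with the correlation (Slepian, 1962), so $\max_{j<k}\pi_{jk}\ge p^2$.

Order the treatments so that $m_1\ge\dots\ge m_K$. Let $J_k$ be the winner among the first $k$, and put $b_k=P(|Z_{J_k}|>\xi)$. Thus $b_2=2p$ and $b_K=1-C$. If $J_k=k$, then $Z_k\ge Z_{J_{k-1}}$. Adding treatment $k$ can therefore create a new miss only if $J_k=k$ and $Z_k>\xi$. For $j<k$, the event $Z_j>Z_k>\xi$ has probability $\pi_{jk}/2$ and excludes $J_k=k$. Hence
$$b_k\le b_{k-1}+p-\tfrac12\max_{j<k}\pi_{jk},\qquad k\ge3.$$
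To deal with the pair $(1,2)$, suppose that $Z_1,Z_2>\xi$. Then the middle one of the first three treatments has error above $\xi$, because treatment 3 can overtake one of the first two only by having a larger error. So (12) gives $b_3\le3p-\pi_{12}/2$. Combining these bounds,
$$C\ge1-Kp+\tfrac12\max_{j<k}\pi_{jk}\ge1-Kp+\tfrac12p^2.\tag{13}$$

Let $\pi_0$ be the value of $\pi_{jk}$ at correlation $-1/(K-1)$. Conditioning on $Z_j$, and using that $(1-\Phi)/\varphi$ is decreasing, we get
$$\pi_0\le p\Big\{1-\Phi\Big(\xi\sqrt{K/(K-2)}\Big)\Big\}\le p^2e^{-\xi^2/(K-2)}.$$
The second Bonferroni inequality and the assumption on $\xi$ now give
$$D_K(\xi)\le1-Kp+\tfrac12K(K-1)\pi_0\le1-Kp+\tfrac12p^2.$$
Together with (13) this proves (3). ∎

### A.5 Proof of Theorem 3

For the lower bound, take any sequence $P_n\in\mathcal P$, with marginal probabilities $p_{n,a}$. It suffices to bound the limiting coverage along a subsequence on which $P_n\to P$ and
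$$m_{n,a}:=\sqrt n\,\big(p_{n,a}-\max_bp_{n,b}\big)\to m_a\in[-\infty,0]\quad\text{for every }a.$$
By the central limit theorem for bounded triangular arrays, $G_n=\sqrt n(\hat p-p_n)$ converges in law to a centred normal vector $G$ with the covariance of $U$ under $P$. By Skorokhod's representation theorem we may assume that $G_n\to G$ almost surely.

The set $A=\{a:m_a>-\infty\}$ is nonempty. For $a\in A$ the probabilities $p_{n,a}$ have a common limit $\bar p\in[\varepsilon,1-\varepsilon]$. Hence, for $a,b\in A$,
$$\operatorname{Var}G_a=\bar p(1-\bar p)=:\sigma^2,\qquad\operatorname{Var}(G_a-G_b)=P(U_a\ne U_b).$$
The last expression satisfies the triangle inequality.

Call $a,b\in A$ equivalent if $G_a=G_b$ almost surely, and keep from each class one index with the largest $m_a$. Suppose $k$ indices are kept, and let $J$ maximize $m_a+G_a$ among them. For $k\ge2$, Theorem 1(ii) gives
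$$P(|G_J|\le\xi\sigma)\ge D_k(\xi)\ge D_K(\xi).$$
The second inequality is (1) applied with repeated coordinates. For $k=1$ the probability is $1-\alpha=D_2(\xi)\ge D_K(\xi)$.

The selected index maximizes $m_{n,a}+G_{n,a}$. Almost surely, for large $n$ every such maximizer lies in the class of $J$. By (6), the intervals of all maximizers eventually cover if $|G_J|<\xi\sigma$, and eventually miss if $|G_J|>\xi\sigma$. The event $|G_J|=\xi\sigma$ is null. So, whatever the rule for ties, the coverage converges to $P(|G_J|\le\xi\sigma)\ge D_K(\xi)$.

For the upper bound, let $U$ be uniform on the $K$ coordinate vectors. This distribution belongs to $\mathcal P$. All $m_a$ are zero and all correlations equal $-1/(K-1)$, so the same argument shows that the coverage converges to $D_K(\xi)$. ∎
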